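# The price of not branching in concave minimization: cutting planes from cones of limited size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concavity cut is derived from a cone that contains the feasible polytope. In 2001 Porembski obtained a finite pure cutting plane algorithm by pulling the apex of this cone away from the polytope, at the cost of cones with very many edges. We determine what is lost by not branching when the size of the cones is limited. First, we construct instances in dimension $n$ that are solved by one branching step and four simplicial cuts, but need $2^{\Omega(n)}$ simplicial cuts without branching, at a tolerance $\varepsilon=2^{-\Theta(n)}$. Similar instances exist for arbitrarily large limits on the number of edges. Second, in every fixed dimension $n\ge4$ there is an instance with a branch and bound tree of constant size that needs $\Omega(\log^{\lfloor n/4\rfloor}(1/\varepsilon))$ simplicial cuts. Third, this is the worst case up to the constant in the exponent. For suitably normalized data we give an algorithm, using supergradients and restarts but no branching, whose number of simplicial cuts is at most $(n\log(1/\varepsilon))^{O(n)}$ times the size of the best conical or simplicial tree.

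**Key words:** Concave minimization, cutting plane, concavity cut, cone adaptation, branch and bound, lower bound.

## 1. Introduction

We study the problem of minimizing a concave function $f:\mathbb R^n\to\mathbb R$ over a polytope $P$ up to a tolerance $\varepsilon>0$. The problem is $\mathcal{NP}$-hard, and it arises wherever costs show economies of scale (cf. Horst and Tuy, 1996).

Two ways of proving that a solution is globally optimal go back to Tuy (1964). One can split $P$ into parts and bound $f$ on each part. Or one can keep a single polytope and shrink it by *concavity cuts* until nothing is left, as in the algorithm of Cabot (1974). The second way needs no search tree, but its cuts were soon observed to become shallow (Zwart, 1971). Finiteness was therefore secured by enumerative devices such as the facial cuts of Majthay and Whinston (1974).

Porembski (2001) showed that these devices are not needed for finiteness. He moved the apex of Tuy's cone away from the polytope and obtained cuts of guaranteed depth; see also Porembski (2002) for an exact version. The adapted cone may have a very large number of edges, and he left open whether the saving in cuts justifies this expense.

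This raises the question whether cuts of limited cost can replace branching *efficiently*. We measure the cost of a cut by the size of its cone, and call the cut *simplicial* if the cone has $n$ edges. We prove three results.

1. **One branching step can be worth exponentially many cuts** (Theorem 3.1). For infinitely many $n$, both for $K=n$ and for arbitrarily large $K$, there is an instance of size polynomial in $K$ that is solved by one branching step and four cuts with $K$ edges. Without branching, $2^{\Omega(n)}$ cuts with at most $1.1K$ edges are necessary at tolerance $2^{-n}K^{-6}$. With $1.5K$ edges two cuts suffice, so larger cones can indeed repay their cost.

2. **In fixed dimension the loss is still unbounded** (Theorem 4.1). For $n\ge4$ and any limit on the number of facets of the cones, there is an instance that has a tree of constant size and needs $\Omega(\log^{\lfloor n/4\rfloor}(1/\varepsilon))$ cuts.

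3. **The loss is never much larger** (Theorem 5.1). Let $\lambda$ be the logarithm of the normalized inverse tolerance, defined in (5.6). A form of cone adaptation with simplicial cones needs at most $(n\lambda)^{O(n)}$ times as many cuts as the best conical or simplicial tree has leaves. Each cut costs a number of linear programs, function values and supergradients that is polynomial in $n$ and $\lambda$.

Thus for simplicial cuts the worst-case price of not branching is $\lambda^{\Theta(n)}$, provided $n\ge4$ and $\lambda$ exceeds a fixed power of $n$. The lower bounds allow every choice of apex, cone and order of cuts, even when the optimum is known in advance. They do not apply to cones of unlimited size. Nor do they apply to cuts validated in other ways, such as those of Konno (1976), Porembski (1999) and Qu et al. (2023).

The closest earlier results known to us concern discrete problems. Sen and Sherali (1985) gave a nonconvergent sequence of Tuy-type cuts for a lattice point problem. Basu et al. (2020) gave integer programs with trees of constant size for which cuts from variable disjunctions need infinitely or exponentially many steps. Fleming et al. (2021) showed that Chvátal–Gomory cuts simulate branching proofs with small coefficients for 0–1 problems at quasi-polynomial cost. These results do not transfer to concave minimization, where a cut may use any points of a convex level set.

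The second section fixes the model. The third and fourth sections contain the lower bounds, and the fifth contains the algorithm. We close with some open questions.

## 2. Cone Cuts and Branching

We consider the problem

$$f^*=\min\{f(x)\mid x\in P\},\tag{2.1}$$

where $f$ is concave on $\mathbb R^n$ and $P$ is a full-dimensional polytope. The level sets $L(\gamma)=\{x\mid f(x)\ge\gamma\}$ are convex. An algorithm with incumbent value $\widehat f$ has solved (2.1) once it has shown that $P\subset L(\widehat f-\varepsilon)$.

DEFINITION 2.1 *Let $P'$ be a polytope and let $v_0,\dots,v_K\in L(\gamma)$ satisfy*
$$P'\subset C:=v_0+\operatorname{cone}(v_1-v_0,\dots,v_K-v_0).$$
*Let $h$ be an affine function with $h(v_0)=1$ and $h(v_1)=\dots=h(v_K)=0$. Then $h(x)\le0$ is a* $\gamma$-valid cone cut with $K$ edges *for $P'$. Its* pyramid *is*
$$\operatorname{conv}(v_0,\dots,v_K)=\{x\in C\mid h(x)\ge0\}.$$

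The points removed by the cut lie in the pyramid, and hence in $L(\gamma)$. Tuy's cut at a nondegenerate vertex $v_0$ is a cone cut with $n$ edges. The cuts of Carvajal-Moreno (1972) for degenerate vertices and the cuts in Section 3 of Porembski (2001) are cone cuts with possibly more edges.

A pure cutting plane algorithm generates polytopes $P_0=P$ and $P_{k+1}=P_k\cap\{x\mid h_k(x)\le0\}$ until one of them is empty. Its cuts are $(\widehat f-\varepsilon)$-valid, and therefore $(f^*-\varepsilon)$-valid. We denote by $N_K(\varepsilon)$ the least length of a sequence of $(f^*-\varepsilon)$-valid cone cuts with at most $K$ edges that eliminates $P$.

We describe a branch and bound algorithm by the sets it discards.

DEFINITION 2.2 *$M(\varepsilon)$ is the least number of polyhedra that together cover $P$, where each is contained in $L(f^*-\varepsilon)$ and is defined by at most $2n+1$ inequalities.*

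Each leaf of the conical algorithm supplies such a polyhedron, namely a simplex. Each leaf of a simplicial or rectangular algorithm with affine underestimators also supplies one: the part of its cell on which the underestimator is at least $f^*-\varepsilon$. So all these trees have at least $M(\varepsilon)$ leaves, whatever the subdivision rule. The pyramids of a sequence of cuts that eliminates $P$ cover $P$, so also $M(\varepsilon)\le N_n(\varepsilon)$.

## 3. One Branching Step versus Exponentially Many Cuts

Our instance contains exponentially many squares, each divided into four quadrants. A pyramid with few vertices can reach across the dividing lines in only a tiny fraction of the squares. In the other squares a cut makes almost no progress, whereas branching can follow a dividing line exactly.

### 3.1. THE INSTANCE

We start from a polytope $B\subset\mathbb R^e$ with $2\nu$ vertices and a family $\mathcal F$ of rectangular faces of $B$. There are two cases.

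*Case 1.* $B=[-1,1]^3$, $\nu=4$, and $\mathcal F$ consists of the six facets.

*Case 2.* $\nu\ge8$ is a multiple of $4$, and $B\subset\mathbb R^4$ is the product of $[-1,1]^2$ with a regular $(\nu/2)$-gon of inradius $1$ centered at $0$. The family $\mathcal F$ consists of the $2\nu$ products of an edge with an edge.

In both cases the graph of $B$ is bipartite, with classes $G^+$ and $G^-$ of $\nu$ vertices each. Put $S^\pm=\operatorname{conv}G^\pm$; in Case 1 these are tetrahedra. Each $F\in\mathcal F$ has one diagonal with ends in $G^+$ and one with ends in $G^-$. Its center $z(F)$ therefore lies in $S^+\cap S^-$, and it follows that $0\in\operatorname{int}(S^+\cap S^-)$.

We use two elementary properties.

**(B1)** The vertices of $B$ have norm at most $2$, and the sides of each $F\in\mathcal F$ have length at least $1/\nu$. There is a linear function $\varphi_F$ of norm at most $1$ that equals $1$ on $F$ and is at most $1-\nu^{-2}$ at all other vertices of $B$. (Take the average of the unit outer normals of the facets containing $F$.)

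**(B2)** We have $|\mathcal F|\ge3\nu/2$. Any $s\ge1$ vertices lie together on at most $4/s$ members of $\mathcal F$, and on at most half of all members.

Fix $d\ge2$. A *module* is a space with coordinates $(\xi_1,\dots,\xi_d,w,p,q)$, where $\xi_i\in\mathbb R^e$, $w\in\mathbb R^d$ and $p,q\in\mathbb R$. We call $\xi_i$ the $i$th *block* and write
$$\tau=w_1+\dots+w_d,\qquad \bar w_i=\frac{2\tau}{d}-w_i .$$
The map $w\mapsto\bar w$ is an involution that preserves $\tau$. A module has the following *generators*, in which all coordinates not specified are zero:

- for each $i$ and $g\in G^+$, a *positive* generator with $\xi_i=g$, $p=1$, and $w$ the $i$th unit vector;
- for each $i$ and $g\in G^-$, a *negative* generator with $\xi_i=g$, $q=1$, and $\bar w$ the $i$th unit vector;
- two *neutral* generators, one with $p=1$ and one with $q=1$.

The positive and neutral generators span the cone $T^+$, and the negative and neutral ones span $T^-$, where
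$$
\begin{aligned}
T^+&=\{w\ge0,\ \ \xi_i\in w_iS^+\ \forall i,\ \ p\ge\tau,\ \ q\ge0\},\\
T^-&=\{\bar w\ge0,\ \ \xi_i\in\bar w_iS^-\ \forall i,\ \ q\ge\tau,\ \ p\ge0\}.
\end{aligned}
$$
We also need the full-dimensional cone
$$D=\{w,\bar w\ge0,\ \ \xi_i\in w_iS^+\cap\bar w_iS^-\ \forall i,\ \ p,q\ge0,\ \ p+q\ge2\tau\}.$$
A point of $D$ lies in $T^+$ if $p\ge q$, and in $T^-$ if $p\le q$.

Now take the product of two modules, and write $p_j,q_j,\tau_j$ for the quantities of module $j$. We work in the hyperplane $p_1+q_1+p_2+q_2=1$, which contains the generators of both modules, and identify it with $\mathbb R^n$. Let $Q$ be the convex hull of all generators, and put

$$P=(D\times D)\cap\{p_1+q_1+p_2+q_2=1\},\qquad f(x)=-\min_{x'\in Q}\|x-x'\|_1 .\tag{3.2}$$

The function $f$ is concave, has bounded level sets, and can be evaluated by a linear program. Since $P\subset Q$, we have $f^*=0$, and the whole difficulty lies in proving optimality.

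Set $K=2d\nu+3$. In Case 1 we have $n=8d+3=K$. In Case 2 we have $n=10d+3$, and $K$ can be arbitrarily large compared with $n$. As $S^\pm$ have dimension at most four, $P$ has $O(d\nu^2)$ facets.

THEOREM 3.1 *There is an absolute constant $c>0$ such that the following holds for the instance (3.2) and every $\varepsilon\in(0,1]$.*

*(a) After branching into $p_1\ge q_1$ and $p_1\le q_1$, each of the two subproblems is eliminated by two valid cone cuts with $K$ edges.*

*(b) Two valid cone cuts with fewer than $1.5K$ edges eliminate $P$.*

*(c) We have $N_{\lfloor1.1K\rfloor}(\varepsilon)\ \ge\ c\,\min\{2^{cn},\ K^{-3}\varepsilon^{-1/2}\}$.*

*Proof of (a) and (b).* In each subproblem the first module lies in one cone $T^\sigma$, $\sigma\in\{+,-\}$. Take the $K+1$ generators of $T^\sigma\times T^+$, and let $v_0$ be the neutral generator with $p_2=1$. The function $p_2-\tau_2$ equals $1$ at $v_0$ and vanishes at the other $K$ generators. The corresponding cone $C$ is described by the constraints of $T^\sigma\times T^+$ other than $p_2\ge\tau_2$, so it contains the subproblem. We obtain the cut $p_2\le\tau_2$.

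All remaining points satisfy $q_2\ge\tau_2$. The same construction with $T^\sigma\times T^-$ gives the cut $q_2\le\tau_2$. Since $\varepsilon>0$, we may lengthen its edges slightly, and then it removes all remaining points. This proves (a).

For (b) we use all generators of the first module instead of those of $T^\sigma$. Both cones then contain $P$, and they have $3d\nu+3<1.5K$ edges. □

### 3.2. A PYRAMID CROSSES FEW SQUARES

A *pattern* $\mathbf F\in\mathcal F^{2d}$ selects a face for each of the $2d$ blocks. For $y\in[-1,1]^2$ let $x(\mathbf F,y)$ be the point whose $j$th module is
$$\xi_i=\frac{z(F_i)}{4d},\qquad w_i=\frac1{4d},\qquad p=\frac{1+y_j}4,\qquad q=\frac{1-y_j}4,$$
where $F_1,\dots,F_d$ are the faces selected in that module. For each pattern these points form a square in $P$.

A positive or negative generator is *true* for $\mathbf F$ if its vertex $g$ lies on the face selected for its block. Otherwise it is *false*.

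LEMMA 3.1 *There is an absolute constant $C_0\ge1$ with the following property. Suppose a convex combination of generators has $\ell_1$-distance at most $\varepsilon$ from $x(\mathbf F,y)$. Then the false generators have total weight at most $C_0\nu^2\varepsilon$, and every true generator of sign $\sigma$ in module $j$ has weight at least*
$$\frac{\sigma y_j}{8d}-C_0\nu^3\varepsilon .$$

*Proof.* All implied constants are absolute. In either module, the linear function $\tau-\sum_i\varphi_{F_i}(\xi_i)$ has bounded coefficients and vanishes at $x(\mathbf F,y)$. It is at least $\nu^{-2}$ at the false generators of this module, and zero at all other generators. This proves the first claim.

The generators have bounded $\ell_1$-norm. After deleting the false ones we therefore have a nonnegative combination at distance $O(\nu^2\varepsilon)$ from $x(\mathbf F,y)$. In block $i$ of module $j$, let $\alpha_i$ be the total weight of the two true positive generators, and $\beta_i$ that of the two true negative ones. Evaluating $\varphi_{F_i}(\xi_i)$, $w_i$ and $q$ gives, up to errors $O(\nu^2\varepsilon)$,
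$$\alpha_i+\beta_i=\frac1{4d},\qquad \alpha_i-\beta_i+\frac2d\sum_l\beta_l=\frac1{4d},\qquad \sum_l\beta_l\le\frac{1-y_j}4 .$$
Adding the two equations and using the inequality yields $\alpha_i\ge y_j/(4d)-O(\nu^2\varepsilon)$. With $\bar w_i$ and $p$ in place of $w_i$ and $q$ we get $\beta_i\ge-y_j/(4d)-O(\nu^2\varepsilon)$.

It remains to show that these weights are split almost evenly. Let $z(F_i)\pm u$ and $z(F_i)\pm u'$ be the ends of the two diagonals, and let $a$ and $a'$ be the corresponding differences of weights. Then
$$au+a'u'=\xi_i-(\alpha_i+\beta_i)z(F_i)=O(\nu^2\varepsilon).$$
The vectors $u+u'$ and $u-u'$ are the sides of $F_i$. They are orthogonal and have length at least $1/\nu$. Hence $a,a'=O(\nu^3\varepsilon)$. □

Put $\omega=24C_0d\nu^3\sqrt\varepsilon$ and consider the four inequalities

$$y_1>\omega,\qquad -y_1>\omega,\qquad y_2>\omega,\qquad -y_2>\omega.\tag{3.3}$$

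We say that a set $\Pi$ *crosses* $\mathbf F$ if at least three of them are each satisfied by some $y$ with $x(\mathbf F,y)\in\Pi$.

The second half of the next proof uses the device of fixing coordinates until the rest are nearly uniform, which is familiar from communication complexity (Göös et al., 2016).

LEMMA 3.2 *Let $\Pi$ be the convex hull of at most $1.1K+1$ points of $L(-\varepsilon)$, and let $\kappa=\sqrt{1.01}$. Then $\Pi$ crosses at most a fraction $\kappa^{1-d/60}$ of all patterns.*

*Proof.* For each of the given points $v_l$ choose $v_l'\in Q$ with $\|v_l-v_l'\|_1\le\varepsilon$, and fix a representation of $v_l'$ as a convex combination of generators. Let $E_l$ be the set of non-neutral generators that have weight at least $\sqrt\varepsilon$ in this representation. We call $E_l$ *satisfied* by $\mathbf F$ if all its members are true.

Suppose that $x(\mathbf F,y)=\sum_l\mu_lv_l$ is a convex combination. Lemma 3.1 applies to $\sum_l\mu_lv_l'$. By its first claim, the $\mu_l$ with $E_l$ unsatisfied sum to at most $C_0\nu^2\sqrt\varepsilon$. So a true generator that lies in no satisfied set has weight at most $(1+C_0\nu^2)\sqrt\varepsilon$.

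If $\sigma y_j>\omega$, the second claim of Lemma 3.1 gives a larger weight to each of the $2d$ true generators of sign $\sigma$ in module $j$. Consequently,

$$\text{if }\Pi\text{ crosses }\mathbf F,\text{ then at least }6d\text{ generators lie in sets satisfied by }\mathbf F.\tag{3.4}$$

Let $X$ be the set of crossed patterns, which we may assume nonempty. Choose a largest set $I$ of blocks, with a selection of faces for them, such that the set $X'$ of patterns in $X$ that agree with this selection satisfies
$$|X'|\ge(\kappa/|\mathcal F|)^{|I|}\,|X| .$$
The empty set qualifies. Since $|X'|\le|\mathcal F|^{2d-|I|}$, the set $X$ has density at most $\kappa^{-|I|}$. It remains to show that $|I|\ge d/60-1$.

Draw $\mathbf F$ uniformly from $X'$. By maximality of $I$, any given selection on $t\ge1$ further blocks occurs with probability at most $(\kappa/|\mathcal F|)^t$.

Suppose $E_l$ meets $t\ge1$ blocks outside $I$, in $s_1,\dots,s_t$ generators respectively. Let $\pi_i$ be the fraction of faces that contain the corresponding $s_i$ vertices. By (B2), $\pi_i\le1/2$ and $s_i\pi_i\le8/(3\nu)$. The set $E_l$ is satisfied with probability at most $\kappa^t\pi_1\cdots\pi_t$. Hence the expected number of generators outside the blocks $I$ that it contributes to (3.4) is at most
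$$(s_1+\dots+s_t)\,\kappa^t\pi_1\cdots\pi_t\ \le\ t\kappa^t2^{1-t}\,\frac8{3\nu}\ \le\ \frac{8\kappa^2}{3\nu}.$$
Each block in $I$ has only four true generators. Taking expectations in (3.4) gives
$$6d\ \le\ 4|I|+\frac{8\kappa^2}{3\nu}\,(2.2\,d\nu+4.3)\ \le\ 4|I|+5.93\,d+3,$$
and so $|I|\ge d/60-1$. □

### 3.3. THE LOWER BOUND

*Proof of Theorem 3.1(c).* Suppose that $N$ valid cone cuts with at most $1.1K$ edges eliminate $P$, and that $N<\kappa^{d/60-1}$. By Lemma 3.2, some pattern $\mathbf F$ is crossed by none of the pyramids. We claim that
$$x(\mathbf F,y)\in P_k\quad\text{whenever}\quad|y_1|+|y_2|\le1-4k\omega .$$

This holds for $k=0$. Assume it for $k$, and suppose that $h_k$ removes a point with $|y_1|+|y_2|\le t:=1-4(k+1)\omega$. In particular $t\ge0$. Write $h_k(x(\mathbf F,y))=a_0+a_1y_1+a_2y_2$. As (3.3) is symmetric, we may assume that $a_1\ge|a_2|$.

Then $h_k$ is positive at $y=(t,0)$, and hence at both points $y=(t+2\omega,\pm2\omega)$. These two points belong to $P_k$ by the induction hypothesis, so they lie in the pyramid of the cut. Between them they satisfy three of the inequalities (3.3). This contradicts the choice of $\mathbf F$ and proves the claim.

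Since $P_N=\emptyset$, we get $N>1/(4\omega)$. Thus in all cases $N\ge\min\{\kappa^{d/60-1},1/(4\omega)\}$. The theorem follows from $n\le10d+3$ and $d\nu^3\le K^3$. □

REMARK 3.1 *The proof of (c) uses only that each removed piece lies in the convex hull of at most $1.1K+1$ points of the level set. It therefore covers every cut validated in this way, whether or not it comes from a cone.*

REMARK 3.2 *The objective can be made strictly concave. Subtract from $f$ a positive multiple of $\|x\|^2$ that is less than $\varepsilon$ on $Q$. The cuts in (a) and (b) remain valid. The new level set lies in the old $L(-2\varepsilon)$, so (c) holds with a smaller constant.*

## 4. A Lower Bound in Fixed Dimension

For fixed $n$ the bound of Theorem 3.1 stays bounded as $\varepsilon\to0$. We now use a different obstacle. A cone with few facets cannot follow a polytope closely near a vertex of high degree, so one cut can enlarge the gap at that vertex only by a bounded factor. In a product of $r$ such polytopes, all combinations of $r$ scales must be worked through. Tracking a protected subset from cut to cut is a standard method in integer programming (cf. Chvátal et al., 1989). Here we track a continuum of subsets and measure those that are lost.

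Let $K\ge n\ge4$ and $r=\lfloor n/4\rfloor$, and let $\ell$ be the even number in $\{K+1,K+2\}$. Let $|\cdot|$ be the norm on $\mathbb R^2$ whose unit ball is a regular $\ell$-gon of inradius $1$. In this section $\mathbb R^4$ carries the norm $\|(u,v)\|=|u|+|v|$, with unit ball $U$. Put
$$P=U^r\times[-1,1]^{n-4r},\qquad f(x)=-\min\{t\ge0\mid x\in tP\}.$$
Then $f^*=-1$ and $L(f^*-\varepsilon)=(1+\varepsilon)P$.

THEOREM 4.1 *Branching on hyperplanes divides this polytope into at most $\ell^{2r}n!$ simplices, so $M(\varepsilon)\le\ell^{2r}n!$ for all $\varepsilon$. If $0<\varepsilon<\ell^{-2}$, every sequence of $(f^*-\varepsilon)$-valid cone cuts that eliminates $P$, and whose cones have at most $K$ facets, has length at least*
$$\frac1{6\ell^4}\left(\frac1r\ln\frac1{\ell^2\varepsilon}\right)^{r}.$$

*Proof.* Splitting each of the $2r$ planes along the long diagonals of its polygon divides $P$ into $\ell^{2r}$ products of simplices. In suitable coordinates such a product is given by chains $0\le t_1\le t_2\le\dots\le1$. Comparisons between coordinates divide it into at most $n!$ simplices. This proves the first assertion.

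For $\eta\in[\varepsilon,\ell^{-2}]^r$ put
$$P(\eta)=(1-\eta_1)U\times\dots\times(1-\eta_r)U\times[-1,1]^{n-4r}.$$
We say that cut $k$ *destroys* $\eta$ if $P(\eta)\subset P_k$ but $P(\eta)\not\subset P_{k+1}$. Every $\eta$ is destroyed by some cut.

Fix a cut $h\le0$ with cone $C$. Let $a_j$ be the dual norm of the $j$th four-dimensional part of the gradient of $h$. The maximum of $h$ over $P(\eta)$ has the form $b-\sum_ia_i\eta_i$, with $b$ independent of $\eta$. We claim that every $\eta$ destroyed by this cut satisfies

$$0<b-\sum_ia_i\eta_i\le2\ell^2a_j\eta_j\qquad\text{for }j=1,\dots,r.\tag{4.5}$$

The first inequality is clear. For the second, let $x^*$ be a vertex of $P(\eta)$ that maximizes $h$. By symmetry we may assume that its $j$th part is $((1-\eta_j)u,0)$ with $|u|=1$. Let $m_1,\dots,m_\ell$ be the midpoints of the sides of the polygon. They satisfy $|m_i|=1$ and, for $i\ne i'$,
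$$\left|\frac{m_i+m_{i'}}2\right|\le\frac{1+\cos(2\pi/\ell)}2\le1-\frac4{\ell^2}.$$

Put $s=\ell^2\eta_j\le1$. Let $x^i$ arise from $x^*$ by replacing its $j$th part with
$$\big((1+2\eta_j-s)u,\ s\,m_i\big).$$
This part has norm $1+2\eta_j>1+\varepsilon$, so no $x^i$ lies in the pyramid of the cut.

On the other hand, the midpoint of two different points $x^i$ has a $j$th part of norm at most $1-2\eta_j$. It therefore lies in $P(\eta)\subset C$. Hence each facet inequality of $C$ is violated by at most one $x^i$. Since $\ell>K$, some $x^i$ lies in $C$, and for this point $h(x^i)<0$. Thus
$$h(x^*)\le h(x^*)-h(x^i)\le a_j\big((s-3\eta_j)+s\big)\le2\ell^2a_j\eta_j,$$
which proves (4.5).

We now use the measure $\prod_jd\eta_j/\eta_j$, which is invariant under scaling of the coordinates. If the cut destroys any $\eta$, then $b$ and all $a_j$ are positive by (4.5). In the variables $\zeta_j=a_j\eta_j/b$, the destroyed set is contained in
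$$Z=\Big\{\zeta\in(0,1)^r\ \Big|\ 0<1-\sum_j\zeta_j\le2\ell^2\min_j\zeta_j\Big\}.$$

On the part of $Z$ where $\zeta_1$ is the largest coordinate, we have $1/\zeta_1\le r+2\ell^2\le3\ell^2$. For given $\zeta_2,\dots,\zeta_r$, the variable $\zeta_1$ is confined to an interval of length at most $2\ell^2\prod_{j\ge2}\zeta_j^{1/r}$. So $Z$ has measure at most
$$r\cdot3\ell^2\cdot2\ell^2\Big(\int_0^1\zeta^{1/r-1}\,d\zeta\Big)^{r-1}=6\ell^4r^r .$$
The box $[\varepsilon,\ell^{-2}]^r$ has measure $\ln^r(1/(\ell^2\varepsilon))$, and the theorem follows. □

The case $K=n$ covers simplicial cuts. In fixed dimension a limit on the number of edges implies a limit on the number of facets, so the theorem applies to every such limit as well.

## 5. Cone Adaptation with Simplicial Cones

We now prove the corresponding upper bound. Following Porembski (2001), we place the apex outside the polytope, on the normal of the cut. Unlike him, we do not cut at a prescribed local optimum. We first search for a point near which a *simplicial* cone is good enough. The search increases the volumetric barrier of Vaidya (1996) for an outer approximation of the level set.

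We make the following assumptions. The dimension is $n\ge2$, and a simplex $S_0$ with $P\subset S_0\subset[-\Delta,\Delta]^n$ is given. The function $f$ has Euclidean Lipschitz constant $\Lambda$ on $\Omega=[-2\Delta,2\Delta]^n$, and $\varepsilon\le\Lambda\Delta$. Values and supergradients of $f$ are available, and we compute with real numbers. Put

$$\delta=\frac\varepsilon\Lambda,\qquad\lambda=\log_2\frac{8n\Delta}\delta,\qquad\rho=2^{-14}n^{-4}\lambda^{-3/2}.\tag{5.6}$$

The algorithm does not need to know $\Lambda$.

### 5.1. A LOCAL COORDINATE SYSTEM

Fix a level $\gamma\le f^*-2\varepsilon$. We maintain affine functions $s_i(x)=\beta_i-b_i^{\mathsf T}x$, $i=1,\dots,m$, that have $\|b_i\|=1$ and are nonnegative on $\Omega\cap L(\gamma)$. This set contains the ball of radius $\delta$ about each point of $P$, so $s_i\ge\delta$ on $P$. The first $n$ functions are $s_i(x)=2\Delta-x_i$.

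For $z\in P$ put
$$H(z)=\sum_{i=1}^m\frac{b_ib_i^{\mathsf T}}{s_i(z)^2},\qquad V(z)=\tfrac12\ln\det H(z).$$
The *local coordinates* $u$ of a point $x$ are defined by $x=z+H(z)^{-1/2}u$. With $\hat b_i=H(z)^{-1/2}b_i/s_i(z)$ and $t_i=\hat b_i^{\mathsf T}u$ we have
$$s_i(x)=(1-t_i)\,s_i(z),\qquad\sum_it_i^2=\|u\|^2 .$$
The numbers $\sigma_i=\|\hat b_i\|^2$ lie in $[0,1]$ and sum to $n$. By the Cauchy–Schwarz inequality, the vector $g=\sum_i\sigma_i\hat b_i$ has norm at most $\sqrt n$.

LEMMA 5.1 *If $x\in P$ has local coordinates $u$ with $\|u\|\le1$, then*
$$V(x)\ge V(z)+g^{\mathsf T}u+\frac{\|u\|^2}{4m}.$$

*Proof.* By the Cauchy–Binet formula,
$$\frac{\det H(x)}{\det H(z)}=\sum_{|I|=n}\pi_I\prod_{i\in I}(1-t_i)^{-2},\qquad\pi_I=\det(\hat b_i:i\in I)^2 .$$
Here $\sum_I\pi_I=1$ and $\sum_{I\ni i}\pi_I=1-\det(\mathrm{Id}-\hat b_i\hat b_i^{\mathsf T})=\sigma_i$. Jensen's inequality gives
$$V(x)-V(z)\ge-\sum_i\sigma_i\ln(1-t_i).$$
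We have $-\ln(1-t)\ge t+t^2/4$ on $[-1,1)$. Finally, $t_i^2\le\sigma_i\|u\|^2$ implies, for $u\neq0$, that $\sum_i\sigma_it_i^2\ge\sum_it_i^4/\|u\|^2\ge\|u\|^2/m$. □

### 5.2. DERIVING THE CUT

Let $P'\subset P$ be a nonempty polytope. We start with any $z\in P'$ and with $m=n$. Each step below uses the local coordinates of the current $z$ and the current list of functions.

*Step 1.* Put $\theta=1/(128nm)$ and $\eta=8m\theta^2$. Choose $c$ with $\|c-g\|\le\theta$ and $\theta\le\|c\|\le\sqrt n$. Choose unit vectors $e_1,\dots,e_n$ orthogonal to $c$ that form a regular simplex centered at $0$. Put $a_j=c+\theta e_j$.

*Step 2.* Maximize each $a_j^{\mathsf T}u$ over $P'$. If some maximum exceeds $\eta$ and is attained at $u$, move $z$ to the point $u/\max\{1,\|u\|\}$ and return to Step 1.

*Step 3.* Now $P'$ lies in the simplicial cone $\{u\mid a_j^{\mathsf T}u\le\eta\ \forall j\}$. Its apex, and the points where its edges meet the hyperplane $c^{\mathsf T}u=-\eta$, are
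$$v_0=\frac{\eta c}{\|c\|^2},\qquad v_j=-v_0-\frac{2(n-1)\eta}\theta\,e_j\quad(j=1,\dots,n).$$
If $f\ge\gamma$ at all the points $8v_0,\dots,8v_n$, stop and return $z$ and the cut $c^{\mathsf T}u\le-\eta$.

*Step 4.* Otherwise let $\bar x$ be one of these points with $f(\bar x)<\gamma$, written in the original coordinates, and let $a$ be a supergradient of $f$ at $\bar x$. Append $s(x)=a^{\mathsf T}(x-\bar x)/\|a\|$ to the list and return to Step 1.

In Step 4, concavity gives $a\neq0$ and $s>0$ on $L(\gamma)$, as required.

PROPOSITION 5.1 *The procedure stops after $O(n^5\lambda^2)$ linear programs and $O(n^2\lambda)$ evaluations of $f$ or a supergradient. It returns a point $z\in P'$ and a simplicial cone cut for $P'$ with the following properties.*

*(a) On the pyramid of the cut, $f\ge\frac78f(z)+\frac18\gamma$.*

*(b) If $x$ satisfies the cut, then $|s_i(x)-s_i(z)|\ge\rho\,s_i(z)$ for some $i$. In particular, $\|x-z\|\ge\rho\delta$.*

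*Proof.* We show that every return to Step 1 increases $V$. Note that $\|a_j-g\|\le2\theta$. If $\|u\|\le1$ in Step 2, then by Lemma 5.1 the gain is at least
$$\eta-2\theta\|u\|+\frac{\|u\|^2}{4m}\ \ge\ \eta-4m\theta^2=\frac\eta2 .$$
If $\|u\|>1$, the gain is at least $1/(4m)-2\theta\ge\eta/2$.

In Step 3 we have $\|v_j\|\le2n\eta/\theta=1/8$ for all $j$. So the function appended in Step 4 vanishes at a point of local norm at most $1$. Its vector $\hat b$ in the current coordinates therefore has norm at least $1$. Hence $\det H(z)$ is multiplied by $1+\|\hat b\|^2\ge2$.

Initially $V\ge-n\ln(3\Delta)$. At all times $\operatorname{tr}H\le m/\delta^2$, so $V\le\frac n2\ln\frac m{n\delta^2}$. With $\mu=m/n$ it follows that
$$2^{\mu-1}\le9\mu(\Delta/\delta)^2 .$$
Since $9\mu\le16\cdot2^{\mu/2}$, we get $\mu\le10+4\log_2(\Delta/\delta)\le4\lambda$. Thus $m\le4n\lambda$, which bounds the number of evaluations.

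The total increase of $V$ is at most $\frac n2\ln(\lambda4^\lambda)\le n\lambda$. As $\eta=1/(2048n^2m)$, there are $O(n^4\lambda^2)$ moves in Step 2, which bounds the number of linear programs.

Every point of the pyramid has the form $\frac78z+\frac18x'$ with $x'\in L(\gamma)$. This gives (a). A point satisfying the cut has $\|u\|\ge\eta/\sqrt n$. Hence $|t_i|\ge\eta/\sqrt{nm}\ge\rho$ for some $i$, which gives (b). □

### 5.3. COUNTING THE CUTS

A *pass* at level $\gamma$ starts with $P_0=P$ and applies the procedure to $P_0,P_1,\dots$ until the polytope is empty.

Property (b) says that each cut removes a scaled Macbeath region of $\Omega\cap L(\gamma)$ about $z$ (Macbeath, 1952). Packings of such regions are a known tool in polytope approximation (cf. Abdelkader and Mount, 2018). We need to count them inside a single leaf of a tree.

PROPOSITION 5.2 *A pass at a level $\gamma\le f^*-2\varepsilon$ makes at most $(2^{20}n^4\lambda^{5/2})^n\,M(\varepsilon)$ cuts.*

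*Proof.* Take a smallest cover as in Definition 2.2, and intersect one of its members with $[-\Delta,\Delta]^n$. We may assume that the result is a nonempty polytope $R=\{x\mid r_j(x)\ge0\ \forall j\}$, defined by at most $5n$ affine functions. It suffices to bound the number of returned points $z$ that lie in $R$.

Scale each $r_j$ so that it either vanishes on $R$ or has maximum $1$ on $R$. Let $o$ be the average of one maximizer for each $j$. Put $t=\delta/(2\sqrt n\Delta)$ and $r_j'=r_j+t\,r_j(o)$. Then
$$R'=\{x\mid r_j'(x)\ge0\ \forall j\}=o+(1+t)(R-o).$$
Each point of $R'$ is within distance $\delta$ of $R\subset L(f^*-\varepsilon)$. Hence $R'\subset\Omega\cap L(\gamma)$.

On $R$, each $r_j'$ either vanishes or takes values in $[t/(5n),2]$. The endpoints of this interval have ratio at most $4^\lambda$. So at most $4\lambda/\rho$ breakpoints divide it into intervals whose endpoints have ratio at most $1+\rho/2$.

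Altogether the breakpoints define at most $20n\lambda/\rho$ hyperplanes. An arrangement of at most $J$ hyperplanes, $J\ge n$, has at most $(\mathrm eJ/n)^n$ cells. Therefore the points of $R$ fall into at most $(55\lambda/\rho)^n$ classes according to the half-open intervals that contain their values $r_j'$.

Suppose that a returned point $z$ and a later one $z'$ are in the same class. Then $|r_j'(z')-r_j'(z)|\le\frac\rho2r_j'(z)$ for all $j$, and hence
$$z\pm\frac2\rho(z'-z)\in R'\subset\Omega\cap L(\gamma).$$
Every $s_i$ used for the cut at $z$ is nonnegative at these two points. It follows that $|s_i(z')-s_i(z)|\le\frac\rho2s_i(z)$ for all $i$. But $z'$ satisfies that cut, which contradicts Proposition 5.1(b).

So each class contains at most one returned point, and $55\lambda/\rho\le2^{20}n^4\lambda^{5/2}$. □

### 5.4. THE ALGORITHM

As $f^*$ is unknown, we approach it from below. Property (a) supplies the lower bounds needed for this.

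ALGORITHM I

> **Set** $\gamma:=\min\{f(v)\mid v\text{ is a vertex of }S_0\}-2\varepsilon$;
> **repeat**
> &emsp;perform a pass at level $\gamma$;
> &emsp;let $\widehat x$ be the best point $z$ returned so far, and **set** $\widehat f:=f(\widehat x)$;
> &emsp;**if** $\widehat f-\gamma\le8\varepsilon$ **then** stop;
> &emsp;**set** $\gamma:=(\widehat f+\gamma)/2$;
> **end.**

Each pass starts again from $P$. The earlier passes serve to find the incumbent, and the last one proves its optimality.

THEOREM 5.1 *Under the assumptions of this section, Algorithm I stops after at most $\lambda$ passes with $f(\widehat x)\le f^*+\varepsilon$. Each pass makes at most $(2^{20}n^4\lambda^{5/2})^nM(\varepsilon)$ simplicial cuts, and the cuts of the last pass are $(\widehat f-\varepsilon)$-valid. In particular,*

$$M(\varepsilon)\le N_n(\varepsilon)\le(2^{20}n^4\lambda^{5/2})^n\,M(\varepsilon).\tag{5.7}$$

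*Proof.* The first level satisfies $\gamma\le f^*-2\varepsilon$ by concavity. Consider any pass at such a level. Proposition 5.2 bounds its length. Let $\Gamma=\widehat f-\gamma$ at its end.

By Proposition 5.1(a), all pyramids of the pass lie in $L(\widehat f-\Gamma/8)$. They cover $P$, so $f^*\ge\widehat f-\Gamma/8$.

If $\Gamma\le8\varepsilon$, the cuts are $(\widehat f-\varepsilon)$-valid and $\widehat x$ is $\varepsilon$-optimal. Otherwise the next level is
$$\widehat f-\Gamma/2\le f^*-3\Gamma/8<f^*-2\varepsilon,$$
so the argument can be repeated.

After the first pass, $\Gamma\le2\sqrt n\Lambda\Delta+2\varepsilon\le2^\lambda\varepsilon$. Each further pass at least halves $\Gamma$. Hence there are at most $\lambda$ passes. □

COROLLARY 5.1 *There is an absolute constant $C_1$ such that, for $n\ge4$ and $\lambda\ge n^{C_1}$,*
$$\lambda^{n/8}\ \le\ \sup\frac{N_n(\varepsilon)}{M(\varepsilon)}\ \le\ \lambda^{3n}.$$
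*The supremum is over all instances and tolerances that satisfy the assumptions of this section with the given $n$ and $\lambda$.*

*Proof.* The upper bound follows from (5.7). For the lower bound take the instance of Theorem 4.1 with $K=n$. For it we may use $\Lambda=2$ and $\Delta=O(n)$, so that $\log_2(1/\varepsilon)=\lambda-O(\log n)$. The ratio is then at least $\lambda^{\lfloor n/4\rfloor}n^{-O(n)}$, and $\lfloor n/4\rfloor\ge n/7$. □

## 6. Concluding Remarks

Porembski's theorem shows that enumeration is not needed to make a cutting plane algorithm finite. For simplicial cuts, whether it is needed for efficiency depends on the dimension. In fixed dimension, branching saves at most a polylogarithmic factor in $1/\varepsilon$, and the exponent of the logarithm has to grow linearly with $n$. In growing dimension, at an exponentially small tolerance, a single branching step can save an exponential factor. No rule for choosing the cuts avoids this.

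Theorem 3.1 also shows that expensive cuts can be worthwhile, since half as many edges again may reduce their number from exponential to two. However, the instances in both lower bounds depend on the limit imposed on the cones. We do not know whether cone cuts of unlimited size can always match branch and bound up to a polynomial.

The exact exponent of the logarithm, which lies between $\lfloor n/4\rfloor$ and $5n/2$, is also open. Finally, the constants in Section 5 were chosen for the proofs. We have not bounded the bit length of the cuts or tested the algorithm numerically.
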